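# The Revenue Cost of the Credibility Trilemma in Polymatroidal Service Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Lovén et al. proved that, on a non-modular polymatroid with competitive priors, no static sealed-bid mechanism is revenue-optimal, dominant-strategy incentive-compatible (DSIC) and credible. Their theorem excludes exact optimality only. We determine, up to a constant factor, how much revenue must be given up in the worst case. We use their realisation-wise notion of credibility, for deterministic mechanisms in which a zero bid receives and pays nothing. We construct a symmetric market with $n$ i.i.d. regular agents on which every static, DSIC, credible mechanism earns an $O(\log\log n/\log n)$ fraction of the optimal revenue. Posted prices attain this order on every polymatroid with independent regular priors of finite mean. On integer polymatroids where no agent can receive more than $S$ units, the worst-case loss factor is $\Theta(\min\{\log 2S,\ \log n/\log\log n\})$.

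## 1 Introduction

In a polymatroidal service market, an operator sells shared capacity to agents with private per-unit values. If each agent sees only its own allocation and payment, the operator can tell different agents different stories about the competition. A mechanism is *credible* if this never pays [2]. Lovén et al. [13] extend the trilemma of Akbarpour and Li [2] to these markets: under competitive priors, the static revenue-optimal DSIC mechanism is not credible.

That result leaves open whether some other static, DSIC, credible mechanism is nearly optimal. On matroids, Yan's posted prices [15] recover a $1-1/e$ fraction of the optimum, and they can be run as such a mechanism. On polymatroids, adaptive sequential prices recover one half [9], though without a credibility guarantee. This paper shows that with credibility no constant fraction is possible:

> *Among deterministic static sealed-bid mechanisms in which a zero bid receives and pays nothing, requiring both DSIC and realisation-wise credibility costs a worst-case revenue factor of $\Theta(\log n/\log\log n)$ on polymatroids with $n$ independent regular agents.*

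Our contributions are:

1. *(The lower bound.)* Theorem 1 bounds the revenue of every mechanism in this class on an explicit market. The mechanism may treat agents asymmetrically, allocate arbitrary real quantities and charge non-linear prices that depend on all bids. The market is symmetric and the priors are identical, so dropping either DSIC or credibility restores the full optimum.

2. *(Ex-ante credibility.)* The bound survives a small additive violation of credibility. It therefore also holds on a discrete prior for mechanisms with no deviation that raises expected revenue (Corollary 1).

3. *(Tightness.)* Posted prices match the bound. Theorem 2 gives the order of the loss for every number of agents and every limit on units per agent, from matroids to general polymatroids.

Section 2 gives the background and Section 3 the results and proofs. Section 4 discusses related work and limitations, and Section 5 concludes.

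## 2 Background

### 2.1 Polymatroidal Markets

Let $f$ be a monotone submodular function on subsets of the $n$ agents, with $f(\emptyset)=0$. An allocation $x\ge0$ is *feasible* if $x(U)=\sum_{i\in U}x_i\le f(U)$ for every set $U$. Agent $i$ has value $v_i\ge0$ and utility $v_ix_i-p_i$. For weights $w\ge0$, the greedy algorithm [10] gives

$$\Lambda(w):=\max_{x\text{ feasible}}w\cdot x=\int_0^\infty f(\{i:w_i>s\})\,ds. \tag{1}$$

Its solution is integral when $f$ is.

Values are independent. A *regular prior* here has finite mean, a positive density on an interval, and a non-decreasing virtual value $\varphi_i(v)=v-(1-F_i(v))/F_i'(v)$. The optimal expected revenue is $\mathrm{OPT}=\mathbb E\,\Lambda(\varphi^+)$, attained by the greedy algorithm on positive virtual values [14]. Procurement costs are zero.

### 2.2 Credible Mechanism Design

An operator's deviation is undetectable if each agent's outcome could have arisen from its own bid and some bids of the others [2, 13]. The explanations given to different agents need not agree, but the delivered allocation must be feasible.

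Suppose that $f(U)$ depends only on $|U|$ and the priors are identical and regular. Then the pay-as-bid auction with Myerson's reserve is credible and has a revenue-optimal Bayes–Nash equilibrium [13]. Myerson's auction is DSIC and revenue-optimal. Our hard market lies in this symmetric class.

## 3 Revenue of Credible Mechanisms in Polymatroidal Service Markets

### 3.1 Operator Model

**Definition 1 (Admissible mechanism).** A static sealed-bid mechanism is a measurable map from bids $b\in[0,\infty)^n$ to a feasible allocation $x(b)$ and payments $p(b)$. Agent $i$ observes only $(b_i,x_i,p_i)$. The mechanism is *admissible* if it is DSIC and allows *abstention*: $b_i=0$ implies $x_i=p_i=0$.

**Definition 2 (Options and credibility).** An *option* of agent $i$ at bid $z$ is a pair $(X,P)=(x_i(z,\omega),p_i(z,\omega))$ for some bids $\omega$ of the others. Its *size* is $X$. A mechanism is *$\eta$-credible* if, for every profile $b$ and every choice of options $(X_i,P_i)$ at the bids $b_i$ with $(X_i)_i$ feasible,

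$$\sum_iP_i\le\sum_ip_i(b)+\eta.$$

*Credible* means $0$-credible.

For priors with support $[0,\infty)$, as in our lower bound, this is the realisation-wise credibility of [13]. Smaller supports only remove deviations, so our positive results also hold under their definition.

Fixing $\omega$ gives a *curve* $z\mapsto(x(z),p(z))$ of agent $i$. In an admissible mechanism $x$ is non-decreasing and $p(z)=zx(z)-\int_0^zx$ [4, 14]. Hence $p$ is non-decreasing and $0\le p(z)\le zx(z)$. The curve's *rent* is its utility divided by the bid:

$$r(z)=x(z)-\frac{p(z)}z=\frac1z\int_0^zx(s)\,ds.$$

It is continuous on $(0,\infty)$ and satisfies $0\le r\le x$. Differentiating gives

$$r(v)-r(t)=\int_t^v\frac{p(z)}{z^2}\,dz\qquad(0<t<v). \tag{2}$$

### 3.2 The Cost of the Trilemma

**Theorem 1 (Lower bound).** *Let $K$ be a sufficiently large power of two and $n=(2K)^{2K}$. There is a symmetric integer polymatroid on $n$ agents with $f(\{i\})=2^K$, and an i.i.d. regular prior with support $[0,\infty)$, such that:*

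*(i) $\mathrm{OPT}\ge Kn/8$;*

*(ii) every admissible $1$-credible mechanism has expected revenue at most $1500\,n$.*

Here $K=\Theta(\log n/\log\log n)$. We have not optimised the constants.

Let $\mathrm{CR}$ be the supremum of expected revenue over admissible credible mechanisms. Let $\Gamma(n,S)$ be the supremum of $\mathrm{OPT}/\mathrm{CR}$ over independent regular priors and non-zero integer polymatroids on $n$ agents with all $f(\{i\})\le S$.

**Theorem 2 (Tight order).** *For $n\ge16$ and $S\ge1$,*

$$\Gamma(n,S)=\Theta\left(\min\left\{\log 2S,\ \frac{\log n}{\log\log n}\right\}\right).$$

*Over all non-zero polymatroids on $n$ agents, the supremum is $\Theta(\log n/\log\log n)$.*

**The market.** Put

$$Q=2K,\qquad n_k=n/Q^k,\qquad M=n_K=Q^K,\qquad S=2^K,\qquad V=K^{K+1}.$$

Let $f(U)=g(|U|)$, where

$$g(h)=h+\sum_{k=1}^K2^{k-1}\min\{h,n_k\}.$$

The marginal $\sigma_h=g(h)-g(h-1)$ equals $S$ for $h\le M$. It equals $2^k$ for $n_{k+1}<h\le n_k$ and $0\le k<K$. Thus $g$ is concave and $f$ is a polymatroid rank function. Every option has size at most $S$, and options never violate the constraint of a set of at most $M$ agents.

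The prior is $\Pr[v\ge z]=(1+z)^{-\beta}$ with $\beta=1+1/\log_2K$, so that $K^\beta=Q$. It has finite mean and increasing virtual value $v-(1+v)/\beta$. Write $R(z)=z\Pr[v\ge z]$. For $k\ge0$,

$$\Pr[v\ge K^k]\ge\tfrac14Q^{-k},\qquad R\le1,\qquad R(z)\le z^{1-\beta}\le2^{-k}\ \text{ for }z\ge K^k. \tag{3}$$

**Lemma 1 (Capacity).**

*(a) $g(n_k)<2^{k+1}n_k$ for $0\le k\le K$.*

*(b) Every feasible $x$ satisfies $\sum_i(x_i-2^k)^+\le2^{k+1}n_{k+1}$ for all $k\ge0$.*

*(c) Let $k\le K$, and let $x$ be feasible and supported on a set $A$ with $|A|\le n_k$. Replacing a coordinate in $A$ by any quantity in $[0,2^k]$ preserves feasibility.*

*Proof.* Bounding $\min\{h,n_j\}$ by $h$ for $j\le k$ and by $n_j$ for $j>k$ gives $g(h)\le2^kh+2^{k+1}n_{k+1}$. Taking $h=n_k$ gives (a). Applying the bound to $\{i:x_i>2^k\}$ gives (b). Part (c) holds because $\sigma_{|U|}\ge2^k$ for every non-empty $U\subseteq A$. ∎

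*Proof of Theorem 1(i).* Sell $K$ layers separately. In layer $k$, the first $n_k$ agents by index who bid at least $K^k-1$ each receive $2^{k-1}$ units at that unit price. The sum of the layers is feasible and admissible.

The number $B$ of agents meeting price $K^k-1$ is binomial with mean $n_k$. Hence $\mathbb E\min\{B,n_k\}\ge n_k-\sqrt{n_k}\ge n_k/2$. Each layer earns at least $2^{k-1}(K^k/2)(n_k/2)=n/8$. ∎

**Worked example.** Selling in layers need not be credible. Take three agents and two layers. The first two agents bidding at least $1$ each buy a unit at price $1$, and the first agent bidding at least $5$ buys a unit at price $5$. At bids $(1,1,5)$, agent 3 receives one unit and pays $5$. At bids $(5,0,5)$, it receives one unit and pays $1$. The operator can therefore charge it $5$ at the second profile too.

We must exclude every repair of this defect. Suppose an agent can buy $y$ units at a low price. We show that its options much larger than $y$ must carry rent $\Omega(y)$. In a congested market the agent starts with almost no rent. To reach a large option there, it must first pass through options of size $O(y)$ at high prices.

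The operator can charge those high prices in an uncongested market as well. By (2), each price scale at which this happens adds $\Omega(y)$ to the agent's rent in that market. Capacity limits this rent to $O(y)$, so only a constant number of scales can be used.

Through the proof of Theorem 1(ii), fix an admissible $1$-credible mechanism on the market above.

### 3.3 Rent in Uncongested Markets

Call a curve *$k$-sparse* if fewer than $n_k$ of the other agents have positive bids. A $k$-sparse curve is also $j$-sparse for every $j\le k$.

**Lemma 2 (Small options bound payments).** *Let $k\le K$, and let $(X,P)$ be an option of an agent at bid $z$ with $X\le2^k$. Every $k$-sparse curve of that agent has $p(z)\ge P-1$.*

*Proof.* By abstention, the allocation is supported on a set of at most $n_k$ agents that includes this agent. By Lemma 1(c), the operator can substitute $(X,P)$ and leave all other outcomes unchanged. ∎

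**Lemma 3 (Rent ceiling).** *For $k\le K$, all but at most $n_k$ agents have a $k$-sparse curve with $x(V)<2^{k+1}$.*

*Proof.* Otherwise let $n_k$ agents without such a curve bid $V$, and let the rest abstain. They receive at least $2^{k+1}n_k$ units in total, contradicting Lemma 1(a). ∎

**Lemma 4 (Rent floor).** *For $k\le K-1$, all but at most $2^{k+6}n_k\ln V$ agents have the following property. For every option $(X,P)$ at a bid $v\in[1,V]$ with $2^{k+1}\le X<2^{k+2}$, some $k$-sparse curve of the agent satisfies*

$$r(v)\le X-P/v+1.$$

*Proof.* Suppose more agents fail. Choose a witness $(v_i,X_i,P_i)$ for each. Put $\delta=2^{-k-4}$, so that $\delta X_i<1/4$.

At most $1+2\ln V/\delta\le2^{k+6}\ln V$ intervals $[w,(1+\delta)w]$ with $w\ge1$ cover $[1,V]$. One of them contains the witness bids of $n_k$ agents. Number these agents so that $X_1\ge X_2\ge\cdots$.

By Lemma 1(a), their sizes sum to more than $g(n_k)$. Let $h+1$ be the least index with $X_1+\dots+X_{h+1}>g(h+1)$. Then $M\le h<n_k$. Since the sizes are sorted, $(X_1,\dots,X_h)$ is feasible. Also

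$$g(h)\le g(h+1)<\sum_{i\le h}X_i+S.$$

Let agents $1,\dots,h$ bid their $v_i$ and let the rest abstain. Each bidder is on a $k$-sparse curve, so its utility $v_ir(v_i)$ exceeds $v_iX_i-P_i+v_i$. Honest revenue is welfare minus utilities, and is therefore at most

$$
\begin{aligned}
(1+\delta)w\,g(h)-\sum_{i\le h}(v_iX_i-P_i+v_i)
&\le\sum_{i\le h}P_i+\delta w\sum_{i\le h}X_i+2wS-wh\\
&\le\sum_{i\le h}P_i-w\left(\tfrac34h-2S\right).
\end{aligned}
$$

Since $h\ge M\ge4S$, this is less than $\sum_{i\le h}P_i-1$. Delivering the witness options contradicts $1$-credibility. ∎

### 3.4 Payments in Congested Markets

We next bound the cost of making room for high bidders. For $t\ge1$, put $\lambda_t=(2Q+1)t$. At a given profile, call an agent $i$ with $b_i>t$ *undercharged* if it has an option $(X,P)$ at $b_i$ with

$$P>p_i+\lambda_t(X+1).$$

**Lemma 5 (Displacement).** *Let $A$ be a set of at most $n_2$ agents, each having an option of size at most $4$ at bid $t$. Suppose a set $H\subseteq A$ with $|H|\le M/2$ bids above $t$, the rest of $A$ bids $t$, and all other agents abstain. Then fewer than $S$ agents are undercharged.*

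*Proof.* Let $x$ be the honest allocation and $J\subseteq H$ the set of undercharged agents. Give each $i\in J$ its witness option $(X_i,P_i)$, and write $X(J)=\sum_{i\in J}X_i$.

Set the allocations in $A\setminus H$ to zero one at a time, largest first, until the vector is feasible. This succeeds because $|H|\le M$. We claim that the quantity removed is at most

$$(2Q+1)X(J)+S. \tag{4}$$

Assume some agent is removed. Let $d\le S$ be the allocation of the last one, and let $D$ be the set removed before it. The vector $x'$ just before the last removal has $x'(U)>g(h)$ for some set $U$ of size $h$. We may take $U$ disjoint from $D$, since $x'$ vanishes on $D$. Necessarily $h>M$.

Members of $U\setminus H$ hold at most $d$. Hence $x'(U)\le(M/2)S+(h-M/2)d$, which gives

$$(h-M/2)\,d>\sum_{s=M/2+1}^h\sigma_s.$$

Choose $k<K$ with $n_{k+1}<h\le n_k$. Every term of the sum is at least $\sigma_h$. The terms with $s\le n_{k+1}$ are at least $2\sigma_h$, and there are $n_{k+1}-M/2\ge h/(2Q)$ of them. Thus $d>(1+\frac1{2Q})\sigma_h$. Every $i\in D$ has $x_i\ge d$, and so $x_i-\sigma_h\ge x_i/(2Q+1)$.

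Feasibility of $x$ and concavity of $g$ give $x(U)+x(D)\le g(h)+|D|\sigma_h$. Also $x(U)\ge x'(U)-X(J)>g(h)-X(J)$. Therefore

$$\frac{x(D)}{2Q+1}\le x(D)-|D|\sigma_h<X(J).$$

Adding the last removal proves (4).

A zero allocation need not be an option at bid $t$, so now give each removed agent its option of size at most $4$. By Lemma 1(c) with $k=2$, the vector stays feasible. Every agent now holds an option at its own bid.

The removed agents paid at most $t$ per unit, and their new payments are non-negative. By (4), the operator loses at most $\lambda_tX(J)+tS$ on them. It gains at least $\lambda_t(X(J)+|J|)$ on $J$. If $|J|\ge S$, the net gain is at least $2QtS>1$, a contradiction. ∎

**Lemma 6 (Congested curves).** *Let $t\ge1$, and let $Z$ be a set of at most $K$ bids above $t$. All but at most $3n_2$ agents have a curve $(\hat x,\hat p)$ such that $\hat x(t)<8$ and*

$$\hat p(z)\ge P-\lambda_t(X+1)\quad\text{for every }z\in Z\text{ and every option }(X,P)\text{ at }z.$$

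*Proof.* By Lemma 1(b), a feasible allocation has at most $2n_2$ coordinates of size at least $4$, and at most $2n_3$ of size at least $8$.

Suppose more than $3n_2$ agents fail. Choose a set $A$ of $n_2$ failing agents who receive less than $4$ when everyone bids $t$. Put $\varepsilon=\sqrt M/n_2$, so that $\varepsilon|Z|\le1/2$.

Let the agents outside $A$ abstain. Independently, each agent in $A$ bids each $z\in Z$ with probability $\varepsilon$, and bids $t$ otherwise. For $i\in A$, consider the following events, which depend only on $b_{-i}$:

- $E_i$: $x_i(t,b_{-i})\ge8$;
- $C_i$: at least $M/2$ other agents bid above $t$;
- $B_{i,z}$: $C_i$ does not occur, and $i$ is undercharged at $(z,b_{-i})$.

Since $i$ has no curve of the required kind, at least one of these events always occurs.

As $b_i$ is independent of $b_{-i}$, counting the agents who bid $t$ and receive at least $8$ gives $\frac12\sum_i\Pr[E_i]\le2n_3$. Markov's inequality gives $\Pr[C_i]\le2K/\sqrt M$. If $b_i=z$ and $B_{i,z}$ occurs, then $i$ is undercharged at a profile covered by Lemma 5. Hence $\varepsilon\sum_{i,z}\Pr[B_{i,z}]\le S$.

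Summing over $A$ and dividing by $n_2$ yields

$$1\le\frac4Q+\frac{2K+S}{\sqrt M}.$$

This is false for large $K$, since $S=2^K$ and $\sqrt M=(2K)^{K/2}$. ∎

### 3.5 A Constant Number of Price Scales

Let $Z_l=\{2K^l,4K^l,8K^l,\dots,K^{l+1}\}$. Call an agent *good* if it satisfies the conclusions of:

- Lemma 3 for $6\le k\le K$;
- Lemma 4 for $6\le k\le K-1$;
- Lemma 6 for $t=K^{l-3}$ and $Z=Z_l$, for $3\le l\le K-1$.

For large $K$, the number of other agents is at most

$$2n_6+\frac{128\,n\ln V}{K^6}+3Kn_2\le\frac nK. \tag{5}$$

For a curve, put

$$d_l=x(K^{l+1})-x(K^l),\qquad\Psi=\sum_{l=0}^{K-1}2^{-l}d_l.$$

Call the curve *tame* if $x(K^l)\le2^{l+2}$ for $0\le l\le K$. On a tame curve, each term of $\Psi$ is at most $8$.

**Lemma 7 (Few scales).** *Every tame curve of a good agent has $\Psi\le1400$.*

*Proof.* Let $(x,p)$ be the curve. If $x(K^K)<64$, then $\Psi<64$. Otherwise let $k$ be the least index with $y:=x(K^k)\ge64$. Tameness gives $k\ge1$ and $y\le2^{k+2}$. Put $\theta=K^k$ and $j=\lceil\log_2y\rceil\ge6$, so that $y\le2^j<2y$.

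Call an index $l$ *heavy* if

$$k+4\le l\le K-1\quad\text{and}\quad d_l\ge\max\{8y,\ 2^l/K\}.$$

We show that fewer than $160$ indices are heavy. Assume one exists. Then $8y\le S$, so $j+1\le K$. All curves and options below belong to the same agent.

**Step 1 (Large options carry rent).** Let $(x',p')$ be any $j$-sparse curve. For $z\le\theta$, the option $(x(z),p(z))$ has size at most $2^j$. Lemma 2 gives $p'(z)\ge p(z)-1$. By (2),

$$x'(\theta)\ge\int_1^\theta\frac{p(z)-1}{z^2}\,dz+\frac{p(\theta)-1}\theta=y-r(1)-1\ge y-5.$$

At every bid $v\ge K\theta$, the rent of this sparse curve is therefore at least $(1-1/K)(y-5)\ge y/2+1$.

Lemma 4 compares any option of size at least $2^{j+1}$ with a $k'$-sparse curve for some $k'\ge j$, and that curve is $j$-sparse. Thus, for every option $(X,P)$ at a bid $v\in[K\theta,V]$,

$$X\ge2^{j+1}\quad\Longrightarrow\quad X-P/v\ge y/2. \tag{6}$$

**Step 2 (Each heavy scale forces small expensive options).** Let $l$ be heavy and put $t=K^{l-3}\ge K\theta$. Take the curve $(\hat x,\hat p)$ of Lemma 6 for $Z_l$, with rent $\hat r$.

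The payment identity gives $p(z)\ge\frac z2\,(x(z)-x(z/2))$. Summing over $Z_l$ gives $\sum_{z\in Z_l}p(z)/z\ge d_l/2$. We also have

$$\lambda_t\le5K^{l-2},\qquad\sum_{z\in Z_l}\frac1z\le K^{-l},\qquad x(z)+1\le2^{l+4}\ \text{ on }Z_l.$$

Applying Lemma 6 to the options $(x(z),p(z))$, we obtain for $K\ge320$

$$\sum_{z\in Z_l}\frac{\hat p(z)}z\ge\frac{d_l}2-\frac{80\cdot2^l}{K^2}\ge\frac{d_l}4.$$

The intervals $[z,2z]$ for $z\in Z_l$ have disjoint interiors, and $\hat p$ is non-decreasing. So (2) gives

$$\hat r(K^{l+2})\ge\sum_{z\in Z_l}\frac{\hat p(z)}{2z}\ge\frac{d_l}8\ge y.$$

On the other hand, $\hat r(t)\le\hat x(t)<8$. Let $z_l\in(t,K^{l+2})$ be the first bid at which $\hat r=y/2$. Since $K^{l+2}\le V$, (6) and (2) give

$$\hat x(z)<2^{j+1}\ \text{ on }[t,z_l),\qquad\int_t^{z_l}\frac{\hat p(z)}{z^2}\,dz\ge\frac y2-8. \tag{7}$$

**Step 3 (One sparse curve pays for every heavy scale).** By Lemma 3, fix a $(j+1)$-sparse curve $(x^*,p^*)$ with $x^*(V)<2^{j+2}<8y$. For every heavy $l$, Lemma 2 and (7) give

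$$\int_{K^{l-3}}^{K^{l+2}}\frac{p^*(z)}{z^2}\,dz\ge\frac y2-9\ge\frac y4.$$

Almost every point of $[1,V]$ lies in at most five of these intervals. By (2), the integral over $[1,V]$ is at most $x^*(V)<8y$. Hence fewer than $160$ indices are heavy.

**Step 4 (Summation).** The indices $l\le k-2$ contribute at most $x(K^{k-1})<64$ to $\Psi$. The heavy indices and the indices $k-1,\dots,k+3$ contribute at most $8\cdot165$. The remaining indices contribute at most

$$\sum_{l=k+4}^{K-1}\left(8y\,2^{-l}+\frac1K\right)\le5.$$

The total is below $1400$. ∎

*Proof of Theorem 1(ii).*

**Step 1 (Revenue of one curve).** Payments are linear in the allocation curve, and a unit step at $z$ earns $R(z)$ in expectation. Split the curve into its rises on $[0,1]$, on the intervals $[K^l,K^{l+1}]$ for $0\le l<K$, and on $[K^K,\infty)$. Each rise is almost everywhere a mixture of steps in its interval. By (3),

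$$\mathbb E\,p(v)\le x(1)+\Psi+2^{-K}S=x(1)+\Psi+1. \tag{8}$$

**Step 2 (Curves that are not tame).** Define a curve's excess by

$$\xi=\sum_{l=0}^K2^{-l}\bigl(x(K^l)-2^{l+1}\bigr)^+.$$

Every curve satisfies

$$x(1)+\Psi\le2\sum_{l=0}^K2^{-l}x(K^l)\le4(K+1)+2\xi.$$

A curve that is not tame has $\xi>2$, and hence $x(1)+\Psi\le(2K+4)\xi$.

Now draw all values from the prior, and let $\xi_i$ be the excess of the curve determined by $v_{-i}$. By independence and monotonicity,

$$\Pr[v_i\ge K^l]\cdot\mathbb E\bigl(x_i(K^l,v_{-i})-2^{l+1}\bigr)^+\le\mathbb E\bigl(x_i(v)-2^{l+1}\bigr)^+.$$

By Lemma 1(b), the right-hand sides sum over $i$ to at most $2^{l+2}n_{l+2}$. Using (3),

$$\sum_i\mathbb E\,\xi_i\le\sum_{l=0}^K2^{-l}\cdot4Q^l\cdot2^{l+2}n_{l+2}=\frac{4(K+1)n}{K^2}.$$

For large $K$, curves that are not tame therefore contribute at most $9n$ to the expected sum of $x(1)+\Psi$ over the agents.

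**Step 3 (Tame curves).** By Lemma 7, tame curves of good agents contribute at most $1404n$. By (5), tame curves of the other agents contribute at most $(n/K)(4+8K)\le9n$. Adding the last term of (8), expected revenue is at most $(9+1404+9+1)n\le1500n$. ∎

The profiles used in the lemmas have probability zero under the prior. The next result shows that the loss does not depend on this.

**Corollary 1 (Ex-ante credibility on a discrete prior).** *Round the values of Theorem 1 down to multiples of $\delta=1/(nS)$, and restrict bids to this grid. Some DSIC mechanism with abstention earns at least $Kn/8$. A deterministic static sealed-bid DSIC mechanism with abstention earns at most $1500n$ if no undetectable deviation raises its expected revenue.*

*Proof.* The layered mechanism has integer prices, so its revenue is unchanged.

Let $(x,p)$ be a mechanism as in the second claim. Its expected revenue is finite, and every grid profile has positive probability. It therefore has no profitable undetectable deviation at any grid profile.

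Write $\lfloor b\rfloor$ for the rounded profile. Extend the allocation by $\tilde x(b)=x(\lfloor b\rfloor)$, and let $\tilde p$ be given by the payment identity. The extension is admissible. On the grid, DSIC gives

$$\delta x_i(z)\le u_i(z+\delta)-u_i(z)\le\delta x_i(z+\delta),$$

where $u_i$ is truthful utility with the other bids fixed. Summing from $u_i(0)=0$ yields $0\le\tilde p_i(b)-p_i(\lfloor b\rfloor)\le\delta S$.

Since $n\delta S=1$, the extension is $1$-credible. It earns at least as much as $(x,p)$, and Theorem 1(ii) applies. ∎

### 3.6 Recovering Revenue via Posted Prices

Fix unit prices $\pi_i\in(0,\infty]$. Let $w_i=\pi_i$ if $b_i\ge\pi_i$, and $w_i=0$ otherwise. The *posted-price mechanism* runs the greedy algorithm on the positive $w_i$, breaking ties by index, and charges $w_ix_i$.

It is admissible, because an agent's bid only decides whether it accepts a fixed unit price. It is credible, because every option satisfies $P=w_iX$ and honest revenue is already $\Lambda(w)$. This is the posted-price witness of [13] with personalised prices. Let $\mathrm{PP}\le\mathrm{CR}$ be the supremum of its expected revenue over prices.

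**Proposition 1 (Posted-price guarantees).** *Assume independent regular priors.*

*(a) Let $n\ge16$, $m=\lceil\log_2n\rceil$ and $a=\lfloor\log_2m\rfloor-1$. On every polymatroid, $\mathrm{OPT}\le(m/a+1+e)\,\mathrm{PP}$.*

*(b) On every integer polymatroid with all $f(\{i\})\le S$, $\mathrm{OPT}\le\frac e{e-1}(1+\lfloor\log_2S\rfloor)\,\mathrm{PP}$.*

*Proof.* Let $v_i(q)$ be the price that agent $i$ accepts with probability $q$, and put

$$R_i(q)=q\,v_i(q)=\int_0^q\varphi_i(v_i(s))\,ds.$$

This function is non-decreasing up to $q_i^*=\Pr[\varphi_i>0]$.

*(a)* Write $\varphi_i^+=T_i+W_i$, where $T_i=\varphi_i^+$ when $v_i$ is in its top $1/n$ quantile, and $T_i=0$ otherwise. By subadditivity, $\mathrm{OPT}\le\mathbb E\Lambda(T)+\mathbb E\Lambda(W)$.

For the first term, post the prices $v_i(\min\{1/n,q_i^*\})$. An accepting agent is the only one with probability at least $(1-1/n)^{n-1}\ge1/e$, and it then receives $f(\{i\})$. Hence

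$$\mathbb E\Lambda(T)\le\sum_if(\{i\})\,R_i(\min\{1/n,q_i^*\})\le e\,\mathrm{PP}.$$

For the second term, put $N=m+a$. Independently for each agent, draw $l$ uniformly from $\{1-a,\dots,m\}$ and post $v_i(\min\{2^{-l},q_i^*\})$. Let $Y_i$ be the price if it is accepted, and $0$ otherwise. We claim that

$$\mathbb E(W_i-c)^+\le\mathbb E\left(\tfrac NaY_i-c\right)^+\qquad(c\ge0). \tag{9}$$

Let $q=\Pr[\varphi_i>c]\le q_i^*$. If $q\le1/n$, the left side is zero. Otherwise it is at most $R_i(q)-cq$, and the $a$ integers $l$ with $q\le2^{-l}<2^aq$ all lie in the sampled range. Let $E$ be the event that one of them is drawn and the price is accepted. Then

$$\Pr[E]\le2^{a+1}q/N\le q,\qquad\mathbb E[Y_i\mathbf 1_E]\ge aR_i(q)/N.$$

So the right side of (9) is at least $R_i(q)-cq$, which proves the claim.

In each coordinate, $\Lambda$ is non-decreasing and convex. It is therefore a constant plus a non-negative mixture of the functions $(w-c)^+$ with $c\ge0$. Replacing the independent coordinates one at a time and using (9) gives

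$$\mathbb E\Lambda(W)\le\tfrac Na\,\mathbb E\Lambda(Y)\le\tfrac Na\,\mathrm{PP}.$$

*(b)* We apply Yan's argument [15] at each quantity scale. It uses the correlation-gap theorem [1, 6]: if $\rho\ge0$ is monotone and submodular, $A$ is a random set, and $A'$ includes elements independently with the same marginals, then $\mathbb E\rho(A')\ge(1-1/e)\,\mathbb E\rho(A)$.

Let $x$ be the integral allocation of Myerson's auction. For $0\le j\le\lfloor\log_2S\rfloor$, put $A_j=\{i:x_i\ge2^j\}$ and $q_{ij}=\Pr[i\in A_j]\le q_i^*$. We have $x_i\le\sum_j2^j\mathbf 1[i\in A_j]$, and served agents have $\varphi_i>0$. Among events of probability $q$, the top quantile maximises the integral of $\varphi_i$. Therefore

$$\mathrm{OPT}\le\sum_j2^j\sum_iR_i(q_{ij}).$$

Fix $j$, exclude the agents with $q_{ij}=0$, and post $\pi_i=v_i(q_{ij})$. By (1), $\rho(U)=\Lambda((\pi_i\mathbf 1[i\in U])_i)$ is monotone and submodular. Giving $2^j$ units to each member of $A_j$ is feasible, so $\mathbb E\rho(A_j)\ge2^j\sum_iR_i(q_{ij})$.

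Agents accept independently with probabilities $q_{ij}$. Hence $\mathrm{PP}\ge(1-1/e)\,2^j\sum_iR_i(q_{ij})$. Summing over $j$ proves (b). ∎

*Proof of Theorem 2.* Proposition 1 gives the upper bounds.

For the lower bound, take the largest power of two $K$ with $(2K)^{2K}\le n$ and $2^K\le S$. If none exists, or it is too small for Theorem 1, the minimum in the statement is $O(1)$ and $\Gamma\ge1$ suffices. Otherwise $K$ is within a constant factor of that minimum.

Pad the market of Theorem 1 to $n$ agents by adding agents of rank zero. They receive and pay nothing. Fixing their bids in an admissible credible mechanism gives an admissible credible mechanism on the original market. Thus $\mathrm{OPT}/\mathrm{CR}\ge K/12000$. Dropping the condition $2^K\le S$ gives the statement for all polymatroids. ∎

## 4 Discussion

### 4.1 Related Work

**Credibility.** Akbarpour and Li [2] introduced credibility and showed that static credible auctions must charge as bid. Lemma 2 applies their substitution idea to quantities. The closest result to ours is the polymatroid trilemma of Lovén et al. [13]. Its proof identifies Myerson's allocation and perturbs one payment, and their Cost of Non-Credibility measures what deviations extract from a given mechanism. Theorem 1 instead bounds all admissible credible mechanisms, with no description of their allocation rules.

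Other work relaxes one of the requirements. Daskalakis et al. [8] give a static, credible, approximately optimal multi-item auction that is not truthful. Ferreira and Weinberg [11] use cryptographic commitments for one item, and Ganesh and Zhang [12] use commitments and a public ledger for matroids.

**Posted prices.** Chawla et al. [7] and Yan [15] give constant guarantees on matroids. Chawla et al. also prove an $\Omega(\log n/\log\log n)$ gap, but for sequential posted prices on a non-matroid set system. Dütting and Kleinberg [9] obtain a constant guarantee on polymatroids, and Beyhaghi et al. [5] obtain one for position auctions. Our hard market is a position auction, so neither guarantee can be achieved by admissible credible mechanisms. The division of quantiles into logarithmically many scales in Proposition 1(a) is a standard device; compare the logarithmic bound of Alaei et al. [3].

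### 4.2 Practical Implications

The two marketplace tiers of [13] behave differently under the trilemma. On the unit-demand matroid tier, a static, DSIC, credible mechanism keeps a constant fraction of the optimal revenue. On the multi-unit tier, the loss can grow logarithmically with the number of units one agent may receive. More elaborate admissible credible mechanisms do not improve on the worst-case order of posted prices.

### 4.3 Limitations

The lower bound is asymptotic, and its constants say nothing about markets of practical size. Its prior has a heavy tail that varies with $n$.

The proof uses abstention to create uncongested profiles. We do not know whether the bound holds when zero bidders may be made to hold capacity. It also uses the sealed-bid information model, in which an agent sees only a quantity and a payment.

By averaging, the bound extends to lotteries over admissible credible mechanisms. It does not cover mechanisms that are truthful only in expectation. Nor does it cover mechanisms whose expected deviation gain is small but positive, since the profiles we test may be very unlikely.

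### 4.4 Future Directions

The leading constant in Theorem 2 remains open. So does the worst-case loss under priors with monotone hazard rate, and the loss when only a limited amount of public information is available.

## 5 Conclusion

For deterministic static sealed-bid mechanisms with abstention, the polymatroid credibility trilemma rules out every constant-factor approximation of optimal revenue. Under independent regular priors, the worst-case loss from requiring DSIC and realisation-wise credibility is $\Theta(\log n/\log\log n)$. It occurs already in a symmetric market with identical priors, and posted prices show that its order cannot be increased.
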